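\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dN}{\tilde N(de,dt)}
\newcommand{\tz}{\tilde z}
\newcommand{\tq}{\tilde q}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Short Proof of the General Maximum Principle for Fully Coupled Forward-Backward Stochastic Systems with Jumps, with a Sign Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We give a short proof of a corrected form of the maximum principle of Wang, Si and Shi for scalar fully coupled forward-backward systems with Poisson jumps, progressive controls and a possibly nonconvex control domain. As in their work, the coefficients are smooth, the jump intensity is finite, the coupling is small, the jump coefficient is independent of $Z$, and the first-order adjoint equation has a bounded nondegenerate solution. The proof uses one $L^2$ stability estimate and one exact formula for the increment of the cost. It needs neither a second-order variational equation nor an $L^p$ theory for the coupled system. The Hamiltonian inequality comes multiplied by a stochastic exponential $\gamma$, and it is the original inequality whenever $\gamma>0$. An example shows that the original hypotheses do not imply $\gamma>0$, and that the unweighted inequality can then fail.

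\vspace{2mm}

\noindent{\bf Keywords:}\quad General maximum principle, fully coupled forward-backward stochastic differential equation with jumps, progressive control, spike variation

\section{Introduction}

Peng \cite{Peng} obtained the maximum principle for controlled diffusions with a nonconvex control domain by expanding the state to second order along a spike variation. When the cost is defined by a {\it backward stochastic differential equation} (BSDE), the solution component $Z$ is not regular enough for a direct expansion. Yong \cite{Yong} and Wu \cite{Wu} treated $Z$ as a control and obtained conditions that contain unknown parameters. Hu \cite{Hu} removed these parameters by expanding around a shifted value $Z+\Delta$. Hu, Ji and Xue \cite{HJX} carried this idea over to fully coupled systems, where $\Delta$ solves an algebraic equation.

Systems with jumps were studied by Tang and Li \cite{TL}. Song, Tang and Wu \cite{STW} allowed progressive controls and introduced a spike variation that leaves the control unchanged at the jump times. Zheng and Shi \cite{ZS} applied it to partially observed {\it forward-backward stochastic differential equations with Poisson jumps} (FBSDEPs). Wang, Si and Shi \cite[Theorem 3.1]{WSS} combined \cite{HJX} and \cite{STW} to state a general maximum principle for fully coupled FBSDEPs. That theorem is the subject of this paper.

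The proofs in \cite{HJX,WSS} introduce coupled variational equations of first and second order and estimate the successive errors in several $L^p$ norms. They then use two more auxiliary equations, one to control the last error and one to identify the second variation. Second-order variational equations are also the basis of recent extensions such as \cite{HLW}. We replace this scheme by two steps.
\begin{enumerate}
\item We insert an explicit first-order approximation, built from one scalar linear equation, into the nonlinear state equation. Its defect is $O(\epsilon)$, so its error is $O(\epsilon)$ by $L^2$ stability (Lemma \ref{approx}).
\item We write the increment of the cost exactly in terms of the Taylor remainder of a Hamiltonian. This remainder has no linear part, so the error from the first step contributes only $O(\epsilon^{3/2})$ (Lemma \ref{cost}).
\end{enumerate}

The result, Theorem \ref{main}, is the inequality
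$$
\gamma_t\,\big[\cH(t,u)-\cH(t,\bar u_t)\big]\geqslant0
$$
for an optimal control $\bar u$, where $\gamma$ is an explicit stochastic exponential. We use the hypotheses of \cite{WSS}: $C^2$ coefficients with bounded derivatives, small coupling, a jump coefficient independent of $Z$, and a bounded first-order adjoint process. Like \cite{WSS}, we also need the denominators in the adjoint equations to stay away from zero and the equation for $\Delta$ to have a solution. Remark \ref{reading} makes the comparison precise and corrects some misprints.

In \cite{WSS} the factor $\gamma_t$ is dropped on the ground that $\gamma>0$, which is asserted without proof. We obtain their conclusion whenever $\gamma>0$. We do not obtain it unconditionally, because it is false: Example \ref{example} satisfies all their hypotheses and has an optimal control that violates the unweighted inequality. The cause is the known failure of comparison for BSDEs with jumps \cite{BBP,QS}.

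Several ingredients are borrowed. The adjoint equations, the shift $\Delta$, the first-order approximation and the contraction argument come from \cite{Hu,HJX,WSS}, and the spike variation comes from \cite{STW}. Our function $G$ is, up to the factor $\gamma$, the Hamiltonian of the linear dual system used in \cite{HJX,WSS} to estimate the last error. Exact increment formulas go back to Rozonoer \cite{Roz}. They were used for diffusions by Mou and Yong \cite{MY}, and related estimates for decoupled recursive problems are due to Ji and Xu \cite{JX}. Ma, Meng and Tang \cite{MMT} recently derived such a formula for forward jump diffusions with predictable controls, by a random field method that requires more smoothness. Our contribution is the observation that such a formula and a single stability estimate suffice in the fully coupled case, together with the counterexample.

Section 2 formulates the problem and states the stability estimate. Section 3 proves the maximum principle, and Section 4 concludes. Two preliminary results and the example are verified in the Appendix.

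{\it Notations.}\quad For a function $k$ on the mark space $(\cE,\nu)$ we write $\av{k}=\int_\cE k\,d\nu$ and $\|k\|^2=\av{k^2}$, and $\mathcal L^2=L^2(\nu)$. The constant $C$ may change from line to line and never depends on $\epsilon$. We often omit the arguments $t$ and $e$.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Fix $T>0$ and a nonempty Borel set $\mathbf U$ in a Euclidean space. Let $W$ be a scalar Brownian motion. Let $N$ be an independent Poisson random measure on a Polish space $\cE$, with intensity $\nu$ and $0<\lambda\triangleq\nu(\cE)<\infty$. Its atoms are $(T_n,e_n)$, and $\dN=N(de,dt)-\nu(de)dt$. The filtration is the augmented one generated by $W$ and $N$.

The set $\mathcal U[0,T]$ of admissible controls consists of the progressive $\mathbf U$-valued processes $u$ with $\E\int_0^T|u_t|^2\,(dt+N(\cE,dt))<\infty$. The state $\Theta=(X,Y,Z,\tilde Z)$ takes values $\theta=(x,y,z,\tz)\in\mathbf R^3\times\mathcal L^2$ and solves
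\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(t,\Theta_t,u_t)dt+\sigma(t,\Theta_t,u_t)dW_t+\int_\cE f(t,\Theta_{t-},u_t,e)\dN,\\
-dY_t&=g(t,\Theta_t,u_t)dt-Z_tdW_t-\int_\cE\tilde Z_t(e)\dN,\\
X_0&=x_0,\qquad Y_T=\phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Theta_{t-}=(X_{t-},Y_{t-},Z_t,\tilde Z_t)$. All coefficients are real Borel functions. As in \cite{WSS}, the functions $b,\sigma,g$ depend on $\theta$ through the four real numbers $(x,y,z,\av{\tz})$, and $f$ depends on $\theta$ through $(x,y,\tz(e))$. Derivatives are taken with respect to these real arguments.

\medskip
\noindent{\bf Problem (SROCPJ).} Minimize $J(u)=Y_0$ over $\mathcal U[0,T]$.
\medskip

The $\tilde N$-integral of a progressive integrand is that of \cite{STW}: the $N$-integral minus its compensator. It depends only on the values of the integrand at the atoms of $N$. The following standard consequence of martingale representation reduces it to an ordinary integral.

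\begin{mylem}\label{version}
For each $u\in\mathcal U[0,T]$ there is a predictable $\mathbf U$-valued function $u^\circ_t(e)$ such that $u_{T_n}=u^\circ_{T_n}(e_n)$ a.s.\ on $\{T_n\leqslant T\}$, for all $n$.
\end{mylem}

The proof is in the Appendix. From now on the control in $f$ is $u^\circ_t(e)$. In all $\tilde N$-integrands, c\`adl\`ag processes are taken at $t-$. Processes that matter only $dt\otimes d\mathbb P$-a.e., such as $Z$ or the derivatives of $b,\sigma,g$ along a trajectory, are taken in predictable versions.

\begin{myrem}
In \cite{WSS} the Brownian integrand is written $\int_\cE Z_{(t,e)}\nu(de)$. Only this integral enters the system, and it is our $Z_t$. We keep the norm of \cite{WSS} for the representative $Z_{(t,e)}=Z_t/\lambda$, by setting $\|z\|=|z|/\sqrt\lambda$. We also put $|\theta|=|x|+|y|+\|z\|+\|\tz\|$.
\end{myrem}

\subsection{$L^2$-estimate of fully coupled FBSDEPs}

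Let $\mathscr M^2$ be the space of processes $\Theta$, with $X,Y$ adapted and c\`adl\`ag and $Z,\tilde Z$ predictable, such that
$$
\|\Theta\|_{\mathscr M}^2\triangleq\E\Big[\sup_{t\leqslant T}\big(X_t^2+Y_t^2\big)+\int_0^T\big(\|Z_t\|^2+\|\tilde Z_t\|^2\big)dt\Big]<\infty .
$$
For data $r=(r^b,r^\sigma,r^f,r^g,r^\phi)$, put
$$
[r]^2\triangleq\E\Big[\Big(\int_0^T|r^b|dt\Big)^2+\Big(\int_0^T|r^g|dt\Big)^2+\int_0^T\big(|r^\sigma|^2+\|r^f\|^2\big)dt+|r^\phi|^2\Big].
$$

We recall the classical $L^2$ theory of decoupled systems \cite{TL,BBP}. Consider \eqref{state} with random coefficients, where $b,\sigma,f$ depend only on $x$. Suppose that all coefficients are $L_1$-Lipschitz in $x$ and that $g$ is $L_2$-Lipschitz in $(y,z,\tz)$. Let $r_0$ collect the values of the coefficients at $\theta=0$. If $[r_0]<\infty$, there is a unique solution in $\mathscr M^2$, and
\begin{equation}\label{classical}
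\|\Theta\|^2_{\mathscr M}\leqslant C_2\big(x_0^2+[r_0]^2\big),\qquad C_2=C_2(T,\lambda,L_1,L_2).
\end{equation}

For the coupled system we assume the following.

\medskip
\noindent{\bf (H0)} (1) For $\psi=b,\sigma$, we have $|\psi(t,0,u)|\leqslant C(1+|u|)$ and
$$
|\psi(t,\theta_1,u)-\psi(t,\theta_2,u)|\leqslant L_1|x_1-x_2|+C_0\big(|y_1-y_2|+\|z_1-z_2\|+\|\tz_1-\tz_2\|\big).
$$
The same holds for $g$ with $L_2$ in place of $C_0$. It holds for $f$ with $\mathcal L^2$-norms in $e$, where $u$ may depend on $e$, as $u^\circ$ does. The function $\phi$ is $L_1$-Lipschitz.

(2) $\Lambda_2\triangleq8C_2C_0^2(1+T^2)<1$.

\begin{mypro}\label{stability}
Let {\bf (H0)} hold and $u\in\mathcal U[0,T]$. Then \eqref{state} has a unique solution $\Theta\in\mathscr M^2$. If $\check\Theta\in\mathscr M^2$ solves \eqref{state} with $r^b,r^\sigma,r^f,r^g,r^\phi$ added to $b,\sigma,f,g,\phi$, then
$$
\|\Theta-\check\Theta\|_{\mathscr M}\leqslant\frac{\sqrt{C_2}}{1-\sqrt{\Lambda_2}}\,[r].
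$$
\end{mypro}

The proof is in the Appendix.

\section{General maximum principle}

We assume the following smoothness.

\medskip
\noindent{\bf (H1)} {\bf (H0)} holds, and $b,\sigma,f,g,\phi$ are $C^2$ in their real state arguments, with uniformly bounded first and second derivatives.
\medskip

Let $\bar u$ be an optimal control, with trajectory $\bar\Theta$. We write $b(t)=b(t,\bar\Theta_t,\bar u_t)$ and $b_x=b_x(t,\bar\Theta_t,\bar u_t)$, and similarly for the other coefficients and derivatives. Given processes $p,q,K_1,K_2$, set
$$
H(t,\theta,u)\triangleq(g+p_tb+q_t\sigma)(t,\theta,u),\qquad \Xi_t\triangleq\big(1,p_t,K_1(t),K_2(t,\cdot)\big).
$$
For a function $\psi$ of $(t,\theta,u)$, let $\psi'$ and $\psi''$ be the first two derivatives of $s\mapsto\psi(t,\bar\Theta_t+s\Xi_t,\bar u_t)$ at $s=0$. For example,
$$
\sigma'=\sigma_x+\sigma_yp+\sigma_zK_1+\sigma_{\tz}\av{K_2},\qquad f'=f_x+f_yp+f_{\tz}K_2 .
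$$

The first-order adjoint equation is
\begin{equation}\label{adj1}
\left\{\begin{aligned}
-dp_t&=\big(H'+\av{\tq f'}\big)dt-q_tdW_t-\int_\cE\tq_t(e)\dN,\qquad p_T=\phi_x(\bar X_T),\\
K_1&=q+p\sigma',\qquad K_2=\tq+mf',\qquad\text{where } m\triangleq p+\tq .
\end{aligned}\right.
\end{equation}
With $R_1\triangleq(1-p\sigma_z)^{-1}$ and $R_2\triangleq(1-mf_{\tz})^{-1}$, the second line gives
$$
K_2=R_2\big[\tq+m(f_x+f_yp)\big],\qquad K_1=R_1\big[q+p(\sigma_x+\sigma_yp+\sigma_{\tz}\av{K_2})\big].
$$

\noindent{\bf (H2)} Equation \eqref{adj1} has a solution for which $p,q,\tq,R_1,R_2$ are bounded.
\medskip

Put $j\triangleq2f'+(f')^2$. The second-order adjoint equation is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-dP_t&=\Big\{P\big[2b'+(\sigma')^2+\av{(f')^2}+H_y+\av{\tq f_y}\big]+2Q\sigma'+\av{\tilde Qj}+H''+\av{\tq f''}\\
&\qquad+H_z\tilde K_1+\av{(H_{\tz}+\tq f_{\tz})\tilde K_2}\Big\}dt-Q_tdW_t-\int_\cE\tilde Q_t(e)\dN,\\
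P_T&=\phi_{xx}(\bar X_T),
\end{aligned}\right.
\end{equation}
where
$$
\tilde K_1\triangleq R_1\big[Q+2\sigma'P+p(\sigma_yP+\sigma''+\sigma_{\tz}\av{\tilde K_2})\big],\qquad
\tilde K_2\triangleq R_2\big[\tilde Q+(P+\tilde Q)j+m(f_yP+f'')\big].
$$
This equation is linear with bounded coefficients, so it has a unique square integrable solution.

Next define the bounded processes
\begin{equation}\label{abk}
\beta\triangleq R_1H_z,\qquad
\kappa\triangleq R_2\big(H_{\tz}+\beta p\sigma_{\tz}+\tq f_{\tz}\big),\qquad
\alpha\triangleq H_y+\beta p\sigma_y+\av{(\tq+\kappa m)f_y},
\end{equation}
and the weight
\begin{equation}\label{gamma}
d\gamma_t=\gamma_{t-}\Big(\alpha_tdt+\beta_tdW_t+\int_\cE\kappa_t(e)\dN\Big),\qquad\gamma_0=1 .
\end{equation}
All moments of $\sup_t|\gamma_t|$ are finite.

\begin{myrem}\label{reading}
We compare this setting with that of \cite{WSS}.

(i) Condition (H0)(2) is their condition $\Lambda_p<1$ for $p=2$; they use it for larger exponents as well. Their controls, which have moments of $\sup_t|u_t|$ of order greater than two, belong to $\mathcal U[0,T]$. We compare $\bar u$ only with its spike variations, so optimality within their class is enough.

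(ii) Their (H2) does not mention $R_1,R_2$. They use the boundedness of these factors when they treat $K_1,K_2$ and the coefficients of the second-order equation as bounded, so we have made it explicit.

(iii) Equations \eqref{adj1} and \eqref{adj2} are theirs, with three misprints corrected. The term $H_y$ is multiplied by $P$, as in \cite{HJX}. Derivatives of $f$ are taken along $K_2(t,e)$ rather than $\av{K_2}$. Only factors that depend on $e$ are integrated against $\nu$. The process $\gamma$ is also theirs, with some omitted terms containing $f_y$ or $f_{\tz}$ restored.
\end{myrem}

The coefficients \eqref{abk} are adapted to the extended Hamiltonian
$$
G(t,\theta,u)\triangleq H(t,\theta,u)+\beta_tp_t\,\sigma(t,\theta,u)+\big\langle(\tq_t+\kappa_tm_t)\,f(t,\theta,\bar u_t^\circ(\cdot),\cdot)\big\rangle .
$$
Indeed, \eqref{abk} says that
$$
G_y=\alpha,\qquad H_z+\beta p\sigma_z=\beta,\qquad H_{\tz}+\beta p\sigma_{\tz}+(\tq+\kappa m)f_{\tz}=\kappa .
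$$
Hence the derivative of $G$ at $(\bar\Theta_t,\bar u_t)$ in the direction $\theta$ is
\begin{equation}\label{DG}
DG(t)\theta=G_xx+\alpha y+\beta z+\av{\kappa\tz}.
\end{equation}

For a process with $dV=A\,dt+B\,dW+\int_\cE\tilde B\,\dN$, define
$$
\cA V\triangleq A+\alpha V+\beta B+\av{\kappa\tilde B}.
$$
By It\^o's formula, $\gamma V-\int_0^\cdot\gamma\,\cA V\,dt$ is a local martingale. For a second such process $V^*$, with coefficients $A^*,B^*,\tilde B^*$, the product rule gives
\begin{equation}\label{product}
\cA(VV^*)=V^*\cA V+VA^*+(B+\beta V)B^*+\big\langle\big(\tilde B+\kappa(V+\tilde B)\big)\tilde B^*\big\rangle .
\end{equation}

\begin{mylem}\label{adjoint}
Let {\bf (H1)--(H2)} hold. Then $\cA p=-G_x$ and
$$
\cA P=-G''-P\big[2b'+(\sigma')^2+\av{(f')^2}\big]-2(Q+\beta P)\sigma'-\big\langle\big(\tilde Q+\kappa(P+\tilde Q)\big)j\big\rangle .
$$
\end{mylem}

\begin{proof}
Compute $G'$ from \eqref{DG}, and again from the definition of $G$ and \eqref{adj1}:
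$$
G_x+\alpha p+\beta K_1+\av{\kappa K_2}=H'+\av{\tq f'}+\beta(K_1-q)+\av{\kappa(K_2-\tq)}.
$$
This is the first identity. By the definitions of $\beta$ and $\kappa$,
$$
\begin{aligned}
H_z\tilde K_1+\av{(H_{\tz}+\tq f_{\tz})\tilde K_2}
&=\beta\big[Q+2\sigma'P+p(\sigma_yP+\sigma'')\big]\\
&\quad+\big\langle\kappa\big[\tilde Q+(P+\tilde Q)j+m(f_yP+f'')\big]\big\rangle .
\end{aligned}
$$
Insert this in \eqref{adj2}. The terms with $y$-derivatives add up to $\alpha P$, and those with second derivatives add up to $G''$. This gives the second identity.
\end{proof}

Now fix $u\in\mathbf U$. Let $\Delta$ be a progressive solution of the algebraic equation
\begin{equation}\label{Delta}
\Delta_t=p_t\,\delta\sigma(t),\qquad\text{where }\ \delta\psi(t)\triangleq\psi\big(t,\bar\Theta_t+(0,0,\Delta_t,0),u\big)-\psi(t).
\end{equation}
The statement in \cite{WSS} presupposes such a solution. By the contraction principle it exists and is unique if $|p_t|\sup|\sigma_z|<1$, which is the situation of \cite{HJX}. Our argument applies to any solution.

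Let $D$ be a progressive set on which $\delta b,\delta\sigma,\delta g$ are bounded. Then $\Delta$ and $\delta H$ are bounded on $D$ too. For $0\leqslant\tau<\tau+\epsilon\leqslant T$, put
$$
I_t\triangleq\mathbf 1_D\,\mathbf 1_{(\tau,\tau+\epsilon]}(t),\qquad
u_t^\epsilon\triangleq\begin{cases}u,&\text{if }I_t=1\text{ and }t\notin\{T_1,T_2,\dots\},\\ \bar u_t,&\text{otherwise.}\end{cases}
$$
This control is admissible. Since it agrees with $\bar u$ at the jump times, the control in $f$ is still $\bar u^\circ$. Let $\Theta^\epsilon$ be its trajectory, and put $\hat\Theta=\Theta^\epsilon-\bar\Theta$.

The only variational equation we need is
\begin{equation}\label{xi}
d\xi_t=b'\xi_tdt+(\sigma'\xi_t+I_t\delta\sigma)dW_t+\int_\cE f'\xi_{t-}\dN,\qquad\xi_0=0 .
\end{equation}
Its coefficients are bounded and $\nu$ is finite. So the usual moment inequalities for stochastic integrals and Gronwall's lemma give
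\begin{equation}\label{moments}
\E\sup_{t\leqslant T}|\xi_t|^k=O(\epsilon^{k/2})\qquad\text{for every }k\geqslant2 .
\end{equation}

\begin{mylem}\label{approx}
Let {\bf (H1)--(H2)} hold, and define $\rho$ by $\hat\Theta=\xi\,\Xi+(0,0,I\Delta,0)+\rho$. Then $\|\rho\|_{\mathscr M}=O(\epsilon)$.
\end{mylem}

\begin{proof}
Put $\check\Theta=\bar\Theta+\xi\,\Xi+(0,0,I\Delta,0)$. By It\^o's formula, \eqref{adj1} and \eqref{Delta},
$$
-d(p\xi)=(g'\xi-Iq\,\delta\sigma)dt-(K_1\xi+I\Delta)dW-\int_\cE K_2\,\xi\,\dN .
$$
For $\psi=b,\sigma,g$ we have, a.e.,
$$
\psi(t,\check\Theta_t,u_t^\epsilon)=\psi(t)+\psi'\xi+I\delta\psi+O(\xi^2+I|\xi|).
$$
This follows from Taylor's formula where $I=0$, and from the Lipschitz property where $I=1$. The analogous expansions of $f$ and $\phi$ contain no terms with $I$. Comparing with \eqref{xi} and the equation for $p\xi$, we see that $\check\Theta$ solves \eqref{state} for the control $u^\epsilon$, with defects
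$$
|r^b|+|r^g|\leqslant C(\xi^2+I|\xi|+I),\quad|r^\sigma|\leqslant C(\xi^2+I|\xi|),\quad|r^f|\leqslant C\xi^2,\quad|r^\phi|\leqslant C\xi_T^2 .
$$
By \eqref{moments} and $\int_0^TI\,dt\leqslant\epsilon$, we have $[r]=O(\epsilon)$. Since $\rho=\Theta^\epsilon-\check\Theta$, Proposition \ref{stability} completes the proof.
\end{proof}

\begin{mylem}\label{cost}
Let {\bf (H1)--(H2)} hold. Then, as $\epsilon\downarrow0$,
$$
J(u^\epsilon)-J(\bar u)=\E\int_0^T\gamma I\Big[\delta H+\frac12P(\delta\sigma)^2\Big]dt+o(\epsilon).
$$
\end{mylem}

\begin{proof}
{\it Step 1: an exact formula.} Define the Taylor remainder
$$
\cR_t(\theta,v)\triangleq G(t,\bar\Theta_t+\theta,v)-G(t,\bar\Theta_t,\bar u_t)-DG(t)\theta .
$$
Let $\hat b,\hat\sigma,\hat f,\hat g$ be the differences of the coefficients along the two trajectories. By \eqref{product}, Lemma \ref{adjoint} and \eqref{DG},
$$
\begin{aligned}
\cA\hat Y&=-\hat g+DG(t)\hat\Theta-G_x\hat X,\\
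\cA(p\hat X)&=-G_x\hat X+p\hat b+(q+\beta p)\hat\sigma+\av{(\tq+\kappa m)\hat f}.
\end{aligned}
$$
Subtracting gives $\cA(\hat Y-p\hat X)=-\cR_t(\hat\Theta_t,u^\epsilon_t)$. Moreover,
$$
\begin{aligned}
d(\xi^2)&=\Big\{\big[2b'+(\sigma')^2+\av{(f')^2}\big]\xi^2+I\big[2\sigma'\xi\,\delta\sigma+(\delta\sigma)^2\big]\Big\}dt\\
&\quad+2(\sigma'\xi^2+I\xi\,\delta\sigma)dW+\int_\cE j\,\xi^2\dN .
\end{aligned}
$$
So \eqref{product} and Lemma \ref{adjoint} give
$$
\cA(P\xi^2)=-G''\xi^2+IP(\delta\sigma)^2+2IM\xi\,\delta\sigma,\qquad M\triangleq Q+(\beta+\sigma')P .
$$

Put $V=\hat Y-p\hat X-\frac12P\xi^2$, so that $V_0=J(u^\epsilon)-J(\bar u)$. Both $\sup_t|V_t|$ and $\int_0^T|\cA V|dt$ lie in $L^{3/2}$. Hence the local martingale $\gamma V-\int\gamma\cA V\,dt$ has an integrable supremum and is a martingale. Therefore
\begin{equation}\label{exact}
\begin{aligned}
J(u^\epsilon)-J(\bar u)&=\E\int_0^T\gamma I\Big[\delta H+\frac12P(\delta\sigma)^2\Big]dt\\
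&\quad+\E\int_0^T\gamma S\,dt+\E[\gamma_TV_T]+\E\int_0^T\gamma IM\xi\,\delta\sigma\,dt,
\end{aligned}
\end{equation}
where $S_t\triangleq\cR_t(\hat\Theta_t,u_t^\epsilon)-\frac12G''\xi^2-I\delta H$.

\smallskip
{\it Step 2: a pointwise bound for $S$.} Suppose first that $I=1$. Since $f$ does not depend on $z$, \eqref{DG} and \eqref{Delta} give
$$
\cR_t\big((0,0,\Delta,0),u\big)=\delta H+\beta p\,\delta\sigma-\beta\Delta=\delta H .
$$
As $\cR$ is Lipschitz in $\theta$, we get $|S|\leqslant C(|\rho|+|\xi|+\xi^2)$.

Now suppose that $I=0$. Let $h$ be the first-order Taylor remainder of a function with bounded first and second derivatives. Then $|Dh(a)|\leqslant C\min(1,|a|)$, and so
\begin{equation}\label{elementary}
|h(a+w)-h(a)|\leqslant C|w|\min(1,|a|+|w|)\leqslant C\big(|a||w|+|w|^{3/2}\big).
\end{equation}
Apply this to $b,\sigma,g$, and to $f$ for each $e$, and integrate against the finite measure $\nu$. This yields
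$$
|\cR_t(\xi\Xi+\rho,\bar u_t)-\cR_t(\xi\Xi,\bar u_t)|\leqslant C\big(|\xi||\rho|+|\rho|^{3/2}\big).
$$
By Taylor's formula,
$$
\big|\cR_t(s\Xi,\bar u_t)-\tfrac12G''s^2\big|=s^2\eta_t(s),\qquad\eta_t(0)\triangleq0 .
$$
Here $\eta$ is bounded, does not depend on $\epsilon$, and tends to $0$ as $s\to0$ for a.e.\ $(t,\omega)$. Combining the two cases,
\begin{equation}\label{Sbound}
|S|\leqslant C\Big(|\rho|^{3/2}+|\xi||\rho|+I\big(|\rho|+|\xi|+\xi^2\big)\Big)+\xi^2\eta(\xi).
\end{equation}

\smallskip
{\it Step 3: the last three terms of \eqref{exact} are $o(\epsilon)$.} By H\"older's inequality and Lemma \ref{approx},
$$
\E\int_0^T|\gamma||\rho|^{3/2}dt\leqslant\Big(\E\int_0^T\gamma^4dt\Big)^{1/4}\Big(\E\int_0^T|\rho|^2dt\Big)^{3/4}=O(\epsilon^{3/2}).
$$
The other terms inside the large bracket of \eqref{Sbound} also contribute $O(\epsilon^{3/2})$, by the Cauchy--Schwarz inequality, \eqref{moments} and $\int_0^TI\,dt\leqslant\epsilon$. The last term of \eqref{Sbound} contributes at most
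$$
C\epsilon\Big(\E\int_0^T\eta_t(\xi_t)^2dt\Big)^{1/2}=o(\epsilon),
$$
by bounded convergence, because $\xi\to0$ in measure.

Next, $V_T$ is the Taylor remainder of $\phi$ at $\bar X_T$ with increment $\hat X_T$, minus $\frac12\phi_{xx}(\bar X_T)\xi_T^2$. We have $\E|\hat X_T-\xi_T|^2=O(\epsilon^2)$ by Lemma \ref{approx}. So \eqref{elementary} and the same estimates give $\E|\gamma_TV_T|=o(\epsilon)$.

Finally, $M$ is square integrable and does not depend on $\epsilon$. Hence
$$
\E\int_0^T|\gamma IM\xi\,\delta\sigma|\,dt\leqslant C\Big(\epsilon\,\E\sup_{t\leqslant T}|\gamma_t\xi_t|^2\Big)^{1/2}\Big(\E\int_\tau^{\tau+\epsilon}M^2dt\Big)^{1/2}=o(\epsilon).\qedhere
$$
\end{proof}

As in \cite{HJX,WSS}, define
$$
\cH(t,u)\triangleq H\big(t,\bar\Theta_t+(0,0,\Delta_t,0),u\big)+\frac12P_t\big(\delta\sigma(t)\big)^2 .
$$
For the value $\bar u_t$ one takes $\Delta_t=0$, so $\cH(t,\bar u_t)=H(t)$. Thus
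$$
\cH(t,u)-\cH(t,\bar u_t)=\delta H+\frac12P(\delta\sigma)^2 .
$$

\begin{mythm}\label{main}
{\bf (General maximum principle)} Let $\bar u$ be optimal for {\bf Problem (SROCPJ)}, and let {\bf (H1)--(H2)} hold. For every $u\in\mathbf U$ and every progressive solution $\Delta$ of \eqref{Delta},
\begin{equation}\label{weighted}
\gamma_t\,\big[\cH(t,u)-\cH(t,\bar u_t)\big]\geqslant0,\qquad\text{a.e., a.s.}
\end{equation}
In particular,
\begin{equation}\label{unweighted}
\cH(t,u)\geqslant\cH(t,\bar u_t)
\end{equation}
holds a.e.\ on $\{\gamma>0\}$. If $\kappa>-1$ a.e., then $\gamma>0$ and \eqref{unweighted} holds a.e., a.s.
\end{mythm}

\begin{proof}
Let $\ell_t$ be the left side of \eqref{weighted}. For an integer $n$, take
$$
D=\{\ell<0\}\cap\{|\delta b|+|\delta\sigma|+|\delta g|\leqslant n\}.
$$
The function $t\mapsto\E[\mathbf 1_D\ell_t]$ is integrable. By optimality and Lemma \ref{cost}, it is nonnegative at each of its Lebesgue points $\tau<T$. Since $\ell<0$ on $D$, the set $D$ is $dt\otimes d\mathbb P$-null. Letting $n\to\infty$ proves \eqref{weighted}.

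By \eqref{gamma}, $\gamma$ is a positive exponential times $\prod_{T_i\leqslant t}\big(1+\kappa_{T_i}(e_i)\big)$. This gives the last assertion.
\end{proof}

\begin{myrem}
Inequality \eqref{unweighted} is the conclusion of \cite[Theorem 3.1]{WSS}. If $b,\sigma,f$ do not depend on $\tz$, then $\kappa=g_{\tz}$, and $\kappa>-1$ is the familiar condition for strict comparison \cite{QS}. If $g$ does not depend on $\tz$ either, then $\kappa=0$ and the condition is automatic. In general $\kappa$ contains the product $q\sigma_{\tz}$, which small Lipschitz constants do not control. The next example exploits this.
\end{myrem}

\begin{myexa}\label{example}
Let $\cE$ be a single point, $\lambda=1$, $T=2$, $x_0=0$ and $\mathbf U=[0,\infty)$. Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. For a large integer $n$, put $\mathcal T=[1-n^{-2},1]$ and
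$$
v(t,x)=\frac1n\,e^{-n^2(1-t)^+/2}\cos nx,\qquad\mu(t,x,\tz)=\mathbf 1_{\mathcal T}(t)\chi(nx)\chi(\tz).
$$
Take
$$
b=f=0,\qquad g=u,\qquad\phi=v(2,\cdot),\qquad
\sigma(t,x,\tz)=\mathbf 1_{[0,1]}(t)\Big(1-\frac{2\mu\tz}{v_{xx}}\Big)^{1/2},
$$
where the quotient is $0$ when $\mu=0$. Then (H1) holds. So do the hypotheses of \cite{WSS} on the coefficients, including $\Lambda_p<1$ on any prescribed bounded range of exponents $p\geqslant2$. There is an optimal control for which \eqref{adj1} has a unique bounded solution and $R_1=R_2=1$, but \eqref{unweighted} fails at $u=0$ on a set of positive measure.
\end{myexa}

The verification is in the Appendix.

\section{Concluding remarks}

Under (H1)--(H2), the weighted maximum principle follows from the $L^2$ stability of the state equation and the identity \eqref{exact}. Higher moments are needed only for the scalar linear equations \eqref{gamma} and \eqref{xi}. The weight can be dropped when $\kappa>-1$, and Example \ref{example} shows that this condition cannot be relaxed to $\kappa\geqslant-1$.

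Two limitations of \cite{WSS} remain. The adjoint process $q$ is assumed to be bounded, and the theorem says nothing about the control at the jump times. For forward systems with predictable controls, variations of the jump size are treated in \cite{MMT}.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma \ref{version}}

We use the martingale representation theorem \cite{TL}: every square integrable martingale is a constant plus a $dW$-integral and an $\tilde N$-integral, with predictable integrands.

Let $h$ be the arctangent of one coordinate of $u$. The process $\sum_{T_n\leqslant t}h_{T_n}$ is adapted, and its variation is dominated by $\frac\pi2N(\cE,dt)$. So its compensator is continuous, and the compensated process is a square integrable martingale with jumps $h_{T_n}$. Let $h^\circ$ be the $\tilde N$-integrand in its representation. Comparing jumps gives $h_{T_n}=h^\circ_{T_n}(e_n)$.

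Do this for each coordinate. Let $u^\circ$ have the coordinates $\tan h^\circ$ wherever this defines a point of $\mathbf U$, and a fixed value in $\mathbf U$ elsewhere. \qed

\subsection{Proof of Proposition \ref{stability}}

Given $\vartheta\in\mathscr M^2$, freeze the arguments $(y,z,\tz)$ of $b,\sigma,f$ at the last three components of $\vartheta$, and add $r$ to the coefficients. Let $\Phi_r(\vartheta)$ be the solution of the resulting decoupled system.

The difference $\Phi_0(\vartheta)-\Phi_r(\check\vartheta)$ solves a decoupled system with zero initial value and the same constants $L_1,L_2$. Its coefficients at $\theta=0$ are $-r$ plus the changes of $b,\sigma,f$ caused by replacing $\check\vartheta$ with $\vartheta$. By the Cauchy--Schwarz inequality, these three changes contribute to $[\,\cdot\,]^2$ at most $C_0^2\|\vartheta-\check\vartheta\|^2_{\mathscr M}$ times $T^2+2T$, $T+2$ and $T+1$, respectively. Since $T^2+4T+3\leqslant8(1+T^2)$, estimate \eqref{classical} gives
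$$
\|\Phi_0(\vartheta)-\Phi_r(\check\vartheta)\|_{\mathscr M}\leqslant\sqrt{\Lambda_2}\,\|\vartheta-\check\vartheta\|_{\mathscr M}+\sqrt{C_2}\,[r].
$$
With $r=0$ this shows that $\Phi_0$ is a contraction, which proves existence and uniqueness. With $\vartheta=\Theta=\Phi_0(\Theta)$ and $\check\vartheta=\check\Theta=\Phi_r(\check\Theta)$ it gives the estimate. \qed

\subsection{Verification of Example \ref{example}}

{\it The coefficients.} Where $\mu\neq0$ we have $|\tz|\leqslant1$, $|v_{xx}|\geqslant n/4$ and $|v_{xxx}|\leqslant n^2$. So for $n\geqslant16$ the function $\sigma$ is bounded and smooth in $(x,\tz)$, with bounded derivatives. Moreover $|\sigma_x|+|\phi_x|\leqslant C$ and $|\sigma_{\tz}|\leqslant C/n$, with $C$ independent of $n$. Thus $L_1$ stays bounded and $C_0\to0$ as $n\to\infty$, which gives the smallness conditions. By construction,
\begin{equation}\label{pde}
v_t+\tfrac12\sigma^2v_{xx}=-\mu\tz\qquad(t\neq1).
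\end{equation}

{\it A lower bound for the cost.} For any admissible control put $w=Y-v(t,X)$ and $\mu_t=\mu(t,X_t,\tilde Z_t)\in[0,1]$. By \eqref{pde},
$$
dw=(\mu_t\tilde Z-u)dt+(Z-\sigma v_x)dW+\tilde Z\,d\tilde N,\qquad w_2=0 .
$$
Let $d\Gamma=-\Gamma_{t-}\,\mu_t\,d\tilde N$ with $\Gamma_0=1$. Then $\Gamma$ is bounded and nonnegative. It\^o's formula gives $w_0=\E\int_0^2\Gamma u\,dt\geqslant0$. Hence $J(u)\geqslant v(0,0)$.

\smallskip
{\it An optimal control.} Put $k(t,x)=\frac12\mathbf 1_{\mathcal T}(t)\chi(2nx)$. Wherever $k\neq0$, we have $\mu=1$ and $\mu_x=\mu_{\tz}=0$ at the point $(t,x,k)$. Define
$$
d\bar X=\sigma\big(t,\bar X,k(t,\bar X)\big)dW,\quad\bar X_0=0,\qquad
\zeta_t=\int_0^tk(s,\bar X_s)dN_s,\qquad\bar u_t=\zeta_1\mathbf 1_{(1,2]}(t).
$$
All moments of $\sup_t\bar u_t$ are finite. By \eqref{pde}, the processes
$$
\bar Y_t=v(t,\bar X_t)+\zeta_t-\int_0^t\bar u_sds,\qquad\bar Z=\sigma v_x,\qquad\bar{\tilde Z}_t=k(t,\bar X_t)
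$$
solve \eqref{state} together with $\bar X$. So $J(\bar u)=v(0,0)$, and $\bar u$ is optimal. The process $\bar X$ is continuous and equals $W$ up to time $1-n^{-2}$. Hence $\E\zeta_1=\E\int_0^1k(t,\bar X_t)dt>0$.

\smallskip
{\it The adjoint equation.} Here $R_1=R_2=1$, and the generator of \eqref{adj1} is $q(\sigma_x+\sigma_{\tz}\tq)$. It is Lipschitz on bounded sets, so there is at most one bounded solution. Differentiating \eqref{pde} in $x$ gives
$$
v_{tx}+\tfrac12\sigma^2v_{xxx}=-\sigma_x\,\sigma v_{xx}\qquad\text{at }\tz=k(t,x).
$$
Therefore $(p,q,\tq)=(v_x,\sigma v_{xx},0)$, evaluated along the optimal trajectory, is a bounded solution.

\smallskip
{\it Failure of \eqref{unweighted}.} Since $\sigma$ depends on neither $z$ nor $u$, we have $\Delta=\delta\sigma=0$. Whatever the process $P$ is,
$$
\cH(t,0)-\cH(t,\bar u_t)=-\bar u_t<0\qquad\text{on }(1,2]\times\{\zeta_1>0\},
$$
and this set has positive measure. Differentiating \eqref{pde} in $\tz$ gives $\kappa=q\sigma_{\tz}=-\mu_t\geqslant-1$, with equality where $k\neq0$. So $\gamma=0$ on this set, in agreement with \eqref{weighted}. \qed

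\end{document}
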